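\documentclass[technote,12pt,draftcls,onecolumn,letterpaper]{IEEEtran}

\usepackage{amsmath,amssymb,booktabs,cite}

\newtheorem{assump}{Assumption}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{defin}{Definition}

\newcommand{\mc}{\mathcal}
\newcommand{\mbb}{\mathbb}

\begin{document}

\title{Limits of the One-step Approach to Computing a Polytopic Robust Positively Invariant Set}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lower bounds are given for computing exactly the smallest robust positively invariant polytope with $r$ prescribed normal vectors, a problem known to be solvable by one LP. With two states, the LP reduces to linear equations. For every stable system with at least three states that satisfies a general-position condition (almost all do), the normals can be chosen so that the solution has $2^{\Omega(r)}$ affine pieces as a function of one bound of a box of disturbances. For each fixed rational system of this kind, testing a linear inequality on the solution is P-complete, and deciding whether it holds for some value of the bound is NP-complete. With at least four states, the normals can be chosen so that every linear, second-order cone or semidefinite maximization problem that is affine in the disturbance data, and has the same optimal value as the LP, has size $\Omega(r^2)$. This matches the size of the LP.
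\end{abstract}

\section{Introduction}

This note is about the cost of finding, for the system
\begin{equation}
x^+=Ax+w,\qquad x\in\mbb{R}^n,\ w\in\mbb{W},
\label{eq:dyn}
\end{equation}
a robust positively invariant (RPI) set of the form
\begin{equation}
\mc{R}(q)\triangleq\{x: Px\le q\}.
\label{eq:R}
\end{equation}
Here $\mbb{W}$ is a polytope with the origin in its interior, the $r$ rows of $P$ are chosen in advance, and the offsets $q$ must satisfy $A\mc{R}(q)+\mbb{W}\subseteq\mc{R}(q)$.

The minimal RPI (mRPI) set $\sum_{k\ge0}A^k\mbb{W}$ is seldom a polytope and has to be approximated~\cite{KG98,RKK05}. Rakovi\'c, Kouvaritakis and Cannon~\cite{RKC13} showed that, if the family~\eqref{eq:R} contains an RPI set, it contains a smallest one, $\mc{R}(q^*)$, which they obtained as the limit of an iteration. Trodden~\cite{Tro16} called it the $(P,r)$-mRPI set and showed that a single linear program (LP) computes it. His motivating application is plug-and-play control~\cite{RFF14}, in which $A$ and $P$ stay fixed and the set is re-computed on-line when $\mbb{W}$ changes; in his final example, one box of disturbances is replaced by another. A different LP, with an error estimate, was later given in~\cite{EGR19}, and the subject is surveyed in~\cite{HMV24}.

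It is natural to ask whether more can be saved. The support function of the true mRPI set is linear in the bounds of a box $\mbb{W}$. With two states, as in all the examples of~\cite{Tro16}, the same is true of $q^*$, and no LP is needed. One might therefore hope, at least for systems of low order, to tabulate the solution off-line, to replace the LP by linear algebra, or to make the LP much smaller.

We show that each of these hopes fails for suitable $P$. The matrix $A$ may be any stable matrix that satisfies a general-position condition (Assumption~\ref{as:gen}), which holds almost everywhere. First, for $n\ge3$, the vector $q^*$ can have $2^{r/22-O(1)}$ affine pieces as a single bound of the box runs from $1$ to $2$. Secondly, for $n\ge3$ and fixed rational $A$, testing a linear inequality on $q^*$ is P-complete, even when $\mbb{W}$ is the cube $[-1,1]^n$. Unless $\mathrm{P}=\mathrm{NC}$, the problem therefore lacks the fast parallel algorithms that linear algebra has. Asking whether the inequality holds for \emph{some} value of the one varying bound is NP-complete. Thirdly, for $n\ge4$, the $r^2$ inequalities of the LP cannot be reduced by more than a constant factor in any program with the same optimal value, even if second-order cone and semidefinite constraints are allowed (see Definition~\ref{def:prog}). All three results concern exact computation.

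For general LPs, exponentially long parametric paths~\cite{Mur80} and P-completeness~\cite{DLR79} are classical, and analogues are known for regularization paths~\cite{GJM09} and Markov decision processes~\cite{PT87}. In set invariance, Villanueva and Houska~\cite{VH26} recently proved that verifying \emph{control} invariance of a polytope is coNP-complete. In these results the dimension grows with the instance. Here the dimension and the dynamics are fixed, and in the first two results the disturbance set is a box, so the difficulty must be created by the normal vectors alone. We know of no earlier lower bound of these kinds for the $(P,r)$-mRPI set.

Several ingredients are borrowed. Repeated folding of an interval is a familiar source of exponentially many pieces; see, for example,~\cite{Tel16}. The size bound follows the combinatorial approach to extended formulations of~\cite{Yan91,FKPT13}, measures a constraint by its chains of faces as in~\cite{Sau19}, and uses the counting argument of the sampling lemma of~\cite{GW01}.

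Section~\ref{sec:pre} recalls the LP and treats the planar case. Section~\ref{sec:sim} shows how a computation can be encoded in $P$, and Section~\ref{sec:hard} deduces the first two results. The third is proved in Section~\ref{sec:size}. Examples and conclusions follow in Sections~\ref{sec:ex} and~\ref{sec:conc}.

\emph{Notation:} Normal vectors, including the coordinate vectors $e_i$, are rows, and $P_i$ is the $i$th row of $P$. Inequalities between vectors hold entrywise. The support function is $h(\mc{X},v)\triangleq\max\{vx:x\in\mc{X}\}$, the Euclidean norm is $|\cdot|$, and $s_+\triangleq\max\{s,0\}$. NC is the class of problems solvable in polylogarithmic time on polynomially many processors. Completeness refers to NC reductions~\cite{GHR95}.

\section{The $(P,r)$-mRPI set and the planar case}
\label{sec:pre}

The following assumption is in force throughout.

\begin{assump}\label{as:A}
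The spectral radius of $A$ is less than one.
\end{assump}

As in~\cite{RKC13,Tro16}, let $c_i(q)\triangleq h(\mc{R}(q),P_iA)$ and $d_i\triangleq h(\mbb{W},P_i)$. The map $c$ is continuous, non-decreasing and positively homogeneous. We call $P$ \emph{admissible} if its rows are non-zero and, for some $\bar q>0$, the set $\mc{R}(\bar q)$ is bounded and $c(\bar q)<\bar q$. Up to scaling, this says that the family~\eqref{eq:R} contains an RPI polytope. Admissible matrices exist~\cite{Bla99}. They remain admissible when perturbed slightly, and when non-zero rows are appended (give the new rows the support values of $\mc{R}(\bar q)$).

\begin{lem}[After \cite{RKC13,Tro16}]\label{lem:fp}
Let $P$ be admissible and let $d$ be any positive vector. There is a unique $q^*>0$ with $q^*=c(q^*)+d$. If $q\le c(q)+d$, then $q\le q^*$. If $q>0$ and $q\ge c(q)+d$, then $q\ge q^*$.
\end{lem}

\begin{IEEEproof}
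The iterates of $q\mapsto c(q)+d$ from zero increase and are bounded by a multiple of $\bar q$, so they converge to a positive fixed point. Now let $q\le c(q)+d$ and $q'\ge c(q')+d$, with $q'>0$. If $\lambda=\max_i q_i/q_i'$ exceeded one, then $q\le\lambda c(q')+d<\lambda q'$, contradicting the choice of $\lambda$. Hence $q\le q'$, which gives the remaining claims.
\end{IEEEproof}

Consequently $q^*$ solves
\begin{equation}
\max\Bigl\{\sum_{i=1}^r q_i:\ q_i=P_iA\xi^i+d_i,\ \ P\xi^i\le q,\ \ i=1,\dots,r\Bigr\}.
\label{eq:LP}
\end{equation}
This is the LP of~\cite{Tro16}, with $d$ treated as a parameter. By Lemma~\ref{lem:fp}, maximizing $q_i$ alone gives $q_i^*$, so each $q_i^*$ is concave and piecewise affine in $d$. In the plane there is only one piece. This elementary fact is included for contrast with what follows.

\begin{prop}\label{prop:plane}
Let $n=2$ and let $P$ be admissible. Write each $P_iA$ as a non-negative combination of two angularly consecutive rows of $P$, and collect the coefficients in a matrix $H$. Then $q^*=(I-H)^{-1}d$ for every $\mbb{W}$.
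\end{prop}

\begin{IEEEproof}
The vector $q^*$ consists of support values of $A\mc{R}(q^*)+\mbb{W}\subseteq\mc{R}(q^*)$, so $h(\mc{R}(q^*),P_i)=q_i^*$. The support function of the polygon $\mc{R}(q^*)$ is linear between consecutive rows of $P$. Hence $c(q^*)=Hq^*$. Since $H\ge0$ and $Hq^*<q^*$, the matrix $I-H$ is invertible.
\end{IEEEproof}

For higher orders we use the following condition.

\begin{assump}\label{as:gen}
$n\ge3$, $A$ is invertible, and the vectors $\nu_k\triangleq e_nA^{-k}$ satisfy: (i) no entry of $\nu_k$ is zero for $k\ge1$; (ii) any $n$ of the vectors $\nu_k$, $k\ge-1$, are linearly independent.
\end{assump}

\begin{remark}
Assumption~\ref{as:gen} asks that countably many rational functions of $A$ do not vanish. None is identically zero, by the example in Section~\ref{sec:ex}, so for each $n\ge3$ the assumption holds for almost every $A$.
\end{remark}

Our constructions append clusters of rows, close to $\nu_0,\nu_1,\dots$, to a matrix supplied by the next lemma.

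\begin{lem}\label{lem:base}
Suppose Assumptions~\ref{as:A} and~\ref{as:gen} hold. There is an $r_0$, depending only on $A$, such that for every $K\ge1$ there are an admissible $P^0$ with $r_0$ rows and a $\tau>0$ with the following properties.
\begin{itemize}
\item[(i)] Any $n$ vectors among the rows of $P^0$ and $\nu_{-1},\dots,\nu_K$ are linearly independent.
\item[(ii)] Let $P$ consist of $P^0$ and further rows, each within distance $\tau$ of one of $\nu_0,\dots,\nu_K$. For every $q>0$ there is a $\bar y\in\mc{R}(q)$ such that $h(\mc{R}(q),v)=v\bar y$ whenever $|v-\nu_{-1}|\le\tau$.
\end{itemize}
For fixed rational $A$, both $P^0$ and $\tau$ can be taken rational with $O(K)$ bits.
\end{lem}

\begin{IEEEproof}
Fix a rational admissible matrix, with $r_0$ rows, and add $\mu\nu_{K+l}$ to its $l$th row. Each determinant in (i) is a polynomial in $\mu$ whose leading coefficient is non-zero by Assumption~\ref{as:gen}. So (i) holds, and the matrix is admissible, for all small $\mu>0$. For rational $A$ the coefficients have $O(K)$ bits, and $\mu=2^{-CK}$ works for a constant $C$.

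Call the rows of $P^0$ and the vectors $\nu_0,\dots,\nu_K$ \emph{centres}. By (i), for any $n-1$ centres there is a unique $x$ on which they all take the value $-1$ while $\nu_{-1}x=1$. Choose $\tau$ with $\tau|x|<1$ for each of these finitely many $x$. Then the ball of radius $\tau$ about $\nu_{-1}$ meets no cone generated by at most $n-1$ rows of $P$, because one of the vectors $x$ separates them.

Let $\bar y$ be a vertex of $\mc{R}(q)$ that maximizes $\nu_{-1}$. By Carath\'eodory's theorem, the boundary of its normal cone is covered by cones of the kind just excluded. The ball therefore lies in the normal cone.
\end{IEEEproof}

\section{Encoding a computation in the normal vectors}
\label{sec:sim}

In this section and the next, the disturbance set is the box
\begin{equation*}
\mbb{W}_t\triangleq\{w: |w_2|\le t,\ |w_i|\le1\text{ for }i\ne2\},\qquad 1\le t\le2,
\end{equation*}
and $q^*(t)$ is the corresponding solution.

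The idea is that the dynamics carry a copy of one facet of the box through the directions $\nu_0,\nu_1,\dots$. Rows of $P$ near $\nu_k$ build a shallow roof over the $k$th copy, and each roof must enclose the image of the previous one. We describe this process by a recursion that does not involve $A$, show that $q^*$ follows the recursion, and then program it.

Let $Q_t\triangleq[-1,1]\times[-t,t]$, and let $S_0,\dots,S_K$ be non-empty finite sets of rows in $[-1,1]^2$, called \emph{levels}. Define $u_0(p)\triangleq h(Q_t,p)=|p_1|+t|p_2|$ and
\begin{equation}
u_{k+1}(p)\triangleq\max\bigl\{p\xi+\zeta:\ \xi\in Q_t,\ \zeta\in\mbb{R},\ p'\xi+\zeta\le u_k(p')\ \forall p'\in S_k\bigr\}.
\label{eq:rec}
\end{equation}
By induction, every $(\xi,0)$ with $\xi\in Q_t$ is feasible, so $u_k\ge u_0$. For $p\in[-1,1]^2$ we have $|p\xi|\le3$, and hence $u_k(p)\le6k+3$. It follows that a maximizer in~\eqref{eq:rec} has $0\le\zeta\le6K$ when $k<K$.

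Write $e(p)\triangleq e_n+p_1e_1+p_2e_2$. Given $0<\eta<\omega$, let $P$ consist of $P^0$ and, for $k=0,\dots,K$, the rows
\begin{equation}
e(p)A^{-k},\qquad p\in\eta S_k\cup\{(\pm\omega,0),(0,\pm\omega)\}.
\label{eq:rows}
\end{equation}
The last four are the \emph{walls} of level $k$. Let $q^*_{k,p}(t)$ be the offset of the row~\eqref{eq:rows}.

\begin{lem}\label{lem:embed}
Suppose Assumptions~\ref{as:A} and~\ref{as:gen} hold, and let $0<\epsilon<1$. There are $\omega$ and $\eta$ such that, for every $t\in[1,2]$ and some points $z_k(t)$,
\begin{equation}
(1-\epsilon)^k u_k(p)\le\frac{q^*_{k,\eta p}(t)-e(\eta p)A^{-k}z_k(t)}{\eta}\le u_k(p)
\label{eq:sand}
\end{equation}
for all $k\le K$ and $p\in S_k$. For fixed rational $A$, one can take $\omega=2^{-C_1K}$ and $\eta=\epsilon2^{-C_2K}$, with constants $C_1,C_2$.
\end{lem}

\begin{IEEEproof}
Choose $\omega$ so small that, whenever $\|p\|_\infty\le\omega$, the row $e(p)A^{-k}$ is within $\tau$ of $\nu_k$ for $-1\le k\le K$, has the sign pattern of $\nu_k$ for $1\le k\le K$, and is not parallel to $\nu_j$ for distinct $j,k\in\{0,\dots,K\}$.

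Let $b$ be a row of $P$ that does not come from $\eta S_k$ at level $k$. It is not parallel to $\nu_k$, so $\beta=bA^k$ is not parallel to $e_n$. By compactness there is a $\gamma>0$, independent of $\eta$, $k$ and $b$, with
\begin{equation}
\sum_{i<n}|\beta_i|\ge\gamma|\beta_n|.
\label{eq:gamma}
\end{equation}
Take $\eta\le\min\{\omega/2,\ \epsilon\gamma/(6K)\}$. For rational $A$, these choices involve only non-zero rationals of $O(K)$ bits and the norms $\|A^{\pm k}\|\le2^{O(K)}$, which gives the last claim.

Fix $t$, let $\mc{R}=\mc{R}(q^*(t))$, and take $\bar y$ from Lemma~\ref{lem:base}. Put $z_0=A\bar y+e_n^\top$ and $z_k=Az_{k-1}+w^k$, where $w^k$ is the vertex of $\mbb{W}_t$ that maximizes $\nu_k$. Since $\mc{R}$ is RPI,
\begin{equation}
z_k+A^ky\in\mc{R}\quad\text{for all }y\in\mbb{W}_t\text{ with }y_n=0.
\label{eq:facet}
\end{equation}
Let $E_k(p)=q^*_{k,p}-e(p)A^{-k}z_k$. The equation $q^*=c(q^*)+d$ gives $E_0(p)=u_0(p)$ and
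\begin{equation}
E_{k+1}(p)=\max\{e(p)y:\ z_k+A^ky\in\mc{R}\}.
\label{eq:E}
\end{equation}
In particular, $E_k(p)\le u_0(p)$ for each wall, by induction. We prove~\eqref{eq:sand} by induction on $k$; it holds with equality for $k=0$. Let $p\in S_{k+1}$.

For the upper bound, let $y$ be feasible in~\eqref{eq:E} and put $\xi=(y_1,y_2)^\top$. The walls give $\omega|y_1|+y_n\le\omega$ and $\omega|y_2|+y_n\le\omega t$. If $y_n\ge0$, then $\xi\in Q_t$, and $(\xi,y_n/\eta)$ is feasible in~\eqref{eq:rec} by the induction hypothesis. If $y_n<0$, then
\begin{equation*}
e(\eta p)y\le\eta u_0(p)+(2\eta/\omega-1)|y_n|\le\eta u_0(p).
\end{equation*}
In both cases $e(\eta p)y\le\eta u_{k+1}(p)$.

For the lower bound, let $(\xi,\zeta)$ be a maximizer in~\eqref{eq:rec}, let $\lambda=(1-\epsilon)^{k+1}$, and put $y=\lambda(\xi_1e_1+\xi_2e_2+\eta\zeta e_n)^\top$. By the induction hypothesis, $z_k+A^ky$ satisfies the inequalities that come from $\eta S_k$. For any other row $b$, with $\beta=bA^k$, \eqref{eq:gamma} gives
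\begin{equation*}
\beta y\le(1-\epsilon)\bigl(|\beta_1|+t|\beta_2|\bigr)+6K\eta|\beta_n|\le\max\{\beta y':y'\in\mbb{W}_t,\ y'_n=0\},
\end{equation*}
so its inequality holds by~\eqref{eq:facet}. Thus $y$ is feasible in~\eqref{eq:E}, and $E_{k+1}(\eta p)\ge\eta\lambda u_{k+1}(p)$.
\end{IEEEproof}

We now program the recursion. It will operate on sorted lists of numbers.

\begin{defin}[Step]
A \emph{selection} from a list $s_1\le\dots\le s_m$ is either a non-empty run of consecutive entries or the single number $(s_j+s_{j+1})/2$. It is specified by positions, not by values. A \emph{step} takes two selections, which may overlap, and adds a constant $\sigma\in[0,\frac12]$ to each entry of the second. The new list consists of the entries of both, sorted and with repetitions kept. All lists are required to have their entries in $[0,\frac12]$.
\end{defin}

Write the points of a level as $p=(a,y)$, where $y$ is now a scalar that always lies in $[-\frac12,\frac12]$. Level $k$ \emph{stores} the list $s_1\le\dots\le s_m$ with spacing $\delta$ if $S_k=\{(0,y_0+i\delta):i=0,\dots,m\}$ and the successive slopes of $u_k$ along these points are $s_1,\dots,s_m$.

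\begin{lem}[Merging]\label{lem:merge}
Let $S_k=(\{1\}\times Y^+)\cup(\{-1\}\times Y^-)$, where $Y^\pm\subset[-\frac12,\frac12]$ are arithmetic progressions with difference $\delta$. Suppose the slopes of $u_k$ along each of the two columns form a sorted list in $[0,1]$, and the values of $u_k$ on $S_k$ differ by at most one. Then $S_{k+1}=\{0\}\times\frac12(Y^++Y^-)$ stores the merged list, with spacing $\delta/2$.
\end{lem}

\begin{IEEEproof}
Let $y^\pm\in Y^\pm$ be the points reached from the bottoms of the two columns after passing the $i$ smallest slopes of the merged list. Their mean $y$ is the point of $\frac12(Y^++Y^-)$ with index $i$. Averaging two constraints in~\eqref{eq:rec} gives
\begin{equation}
u_{k+1}(0,y)\le\tfrac12\bigl(u_k(1,y^+)+u_k(-1,y^-)\bigr).
\label{eq:avg}
\end{equation}
Choose $\xi_2\in[0,1]$ at least as large as the slopes passed and at most as large as the others. Define $\xi_1$ and $\zeta$ by the two equations $\pm\xi_1+y^\pm\xi_2+\zeta=u_k(\pm1,y^\pm)$. Then $|2\xi_1|\le1+|y^+-y^-|\le2$, and the other constraints hold by convexity along each column. So~\eqref{eq:avg} is an equality. When $i$ increases by one, its right-hand side increases by $\delta/2$ times the next slope.
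\end{IEEEproof}

\begin{prop}\label{prop:sim}
Suppose Assumptions~\ref{as:A} and~\ref{as:gen} hold. Consider $T$ steps that, for every $t\in[1,2]$, take the list $(0,t/4)$ to a list $(s_1(t),s_2(t))$ through lists of at most $m$ entries. For every $\epsilon'>0$ there are an admissible $P$ with at most $r_0+15+(3m+16)T$ rows, and a linear function $\ell$ of three offsets, such that
\begin{equation*}
\bigl|\ell(q^*(t))-\bigl(s_2(t)-s_1(t)\bigr)\bigr|\le\epsilon'\quad\text{for all }t\in[1,2].
\end{equation*}
For fixed rational $A$, and rational $\epsilon'$ and shifts $\sigma$, both $P$ and $\ell$ are computable in NC.
\end{prop}

\begin{IEEEproof}
Let $S_0$ consist of $(1,\pm\frac14)$, $(-1,-\frac3{16})$ and $(-1,\frac5{16})$. The slopes of $u_0$ along its columns are $0$ and $t/4$. By Lemma~\ref{lem:merge}, level $1$ can be chosen to store $(0,t/4)$ with spacing $\frac14$.

Each step takes three further levels. Suppose level $k$ stores the current list on $\{0\}\times Y$. Let $y_0=\min Y$, and let $\varphi$ be the piecewise affine interpolant of the stored values, which is convex. Put $a(y)=\sigma(y-y_0)/2\in[0,\frac14]$ and $S_{k+1}=\{(a(y),y):y\in Y\}$. We claim that, for $y$ in the convex hull of $Y$,
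\begin{align*}
u_{k+1}(a(y),y)&=\varphi(y)+a(y),\\
u_{k+2}(1,y)&=\varphi(y)+1,\\
u_{k+2}(-1,y)&=\varphi(y)+\sigma(y-y_0)+1.
\end{align*}
In each line, the upper bound follows by interpolating the two constraints adjacent to $y$ and using $|\xi_1|\le1$. If $s$ is a slope of $\varphi$ at $y$, equality is attained with $\xi=(1,s)$, $(1,s)$ and $(-1,s+\sigma)$, respectively. These points lie in $Q_t$.

A run of entries is the list of slopes of $\varphi$ along consecutive points of $Y$. The mean of two neighbouring entries is the slope between the midpoints of their intervals. So the two selections correspond to progressions $Y^+$ and $Y^-$ with the same difference as $Y$. Let $S_{k+2}=(\{1\}\times Y^+)\cup(\{-1\}\times Y^-)$. Since $\varphi$ and $\sigma(y-y_0)$ each vary by at most $\frac12$, Lemma~\ref{lem:merge} applies, and level $k+3$ stores the new list.

The last level, $K=3T+1$, has three equally spaced points, with spacing $\delta=2^{-T-2}$. The second difference of $u_K$ on them is $\delta(s_2-s_1)$. Apply Lemma~\ref{lem:embed}, and let $\ell$ be the second difference of the three corresponding offsets, divided by $\eta\delta$. The terms containing $z_K(t)$ cancel. As $u_K\le9K$, the error is at most $18K^2\epsilon/\delta$, and we choose $\epsilon$ to make this at most $\epsilon'$.

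Including walls, levels $0$ and $1$ contribute $15$ rows, and each step at most $(m+1)+(m+2)+(m+1)+12$. The levels depend only on the positions and shifts that specify the steps, and each $y$ is a sum of $O(T)$ dyadic rationals read from these. Iterated sums and matrix powers are computable in NC, and hence so are $P$ and $\ell$.
\end{IEEEproof}

\section{Re-computing the $(P,r)$-mRPI set when one bound changes}
\label{sec:hard}

The first consequence concerns the explicit solution of~\eqref{eq:LP}.

\begin{theorem}[Exponentially many pieces]\label{thm:exp}
Suppose Assumptions~\ref{as:A} and~\ref{as:gen} hold. For every $T\ge1$ there is an admissible $P$, with at most $22T+r_0+15$ rows, for which $q^*(t)$ has at least $2^T$ affine pieces on $[1,2]$.
\end{theorem}

\begin{IEEEproof}
At step $j$, replace $(s_1,s_2)$ by the sorted pair formed from $(s_1+s_2)/2$ and $s_1+\sigma_j$, where $\sigma_1=\frac3{16}$ and $\sigma_j=4^{-j-1}$ for $j\ge2$. After the first step the entries are at most $\frac14$, and they then grow by at most $\frac1{48}$ in total, so the steps are valid. The gap $D_j=s_2-s_1$ after step $j$ satisfies
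\begin{equation*}
D_1=\tfrac1{16}|2t-3|,\qquad D_j=\bigl|\tfrac12D_{j-1}-4^{-j-1}\bigr|\quad(j\ge2).
\end{equation*}
By induction, $D_T$ is affine between the points $t=1+i2^{-T}$, $i=0,\dots,2^T$, and takes at them the values $4^{-T-1}$ and $0$ alternately.

Apply Proposition~\ref{prop:sim} with $m=2$ and $\epsilon'=4^{-T-2}$. Then $\ell(q^*(t))$ alternately falls and rises from each of these points to the next, so it has at least $2^T$ pieces. The same is true of $q^*(t)$.
\end{IEEEproof}

Thus a table of affine laws for $q^*$ can need exponentially many entries. A method that follows the optimal solution from the old box to the new one can likewise pass through exponentially many bases.

\begin{theorem}[Completeness]\label{thm:comp}
Fix a rational $A$ satisfying Assumptions~\ref{as:A} and~\ref{as:gen}. Given an admissible rational $P$ and an affine function $\ell$ with rational coefficients,
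\begin{itemize}
\item[(i)] deciding whether $\ell(q^*(1))\ge0$ is P-complete;
\item[(ii)] deciding whether $\ell(q^*(t))\ge0$ for some $t\in[1,2]$ is NP-complete.
\end{itemize}
\end{theorem}

\begin{IEEEproof}
Problem (i) is in P by~\eqref{eq:LP}. Since the components of $q^*(t)$ are concave, their breakpoints are breakpoints of the optimal value of~\eqref{eq:LP}, and so have polynomially many bits. The maximum of $\ell(q^*(t))$ occurs at a breakpoint or an endpoint. Hence (ii) is in NP.

For hardness, consider a program with registers $x_0=0$, $x_1=t$ and $x_2,\dots,x_G$. Each new register is the minimum, mean or maximum of two earlier ones, or an earlier one plus a constant in $[0,1]$. Suppose all values lie in $[0,3]$. We simulate the program by steps.

Let $\kappa$ be the largest power of two with $4\kappa(G+1)\le\frac12$, and represent $x_i$ by the list entry $\kappa(4i+x_i)$. Repeatedly selecting the first entry and the mean turns $(0,t/4)$ into $(0,\kappa t)$, and one more step adds $4\kappa$ to the second entry. From then on, the first selection is the whole list. To form $x_i=x_j+g$, insert the entry of $x_j$ shifted by $\kappa(4(i-j)+g)$. For an operation on $x_j$ and $x_k$, insert their entries shifted by $4\kappa(i-j)$ and $4\kappa(i-k)$, and then insert the mean of the last two entries. The last three entries now represent the minimum, the mean and the maximum, in that order.

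Entries made for different registers lie in disjoint intervals, so the position of each register is known without running the program. A final step selects the entries of two registers $j<i$, whose gap is $\kappa(4(i-j)+x_i-x_j)$. By Proposition~\ref{prop:sim}, we can compute in NC a matrix $P$ and an affine function of $q^*(t)$ that approximates $x_i-x_j$, uniformly in $t$, to polynomially many bits.

A monotone Boolean circuit is such a program: its inputs are $x_0+0$ or $x_0+1$, and its gates are minima and maxima. Approximating the output to within $\frac14$ and comparing it with $\frac12$ decides its value. That problem is P-complete~\cite{Gol77}, which proves (i).

For (ii), take a formula in conjunctive normal form with $N$ variables, where $N$ is a power of two. Put $\alpha_0=1$ and $\beta_0=t$ and, for $j=1,\dots,N$,
\begin{equation*}
f_j=\tfrac12(\alpha_{j-1}+\beta_{j-1}),\quad g_j=\alpha_{j-1}+4^{-j},\quad \alpha_j=\min\{f_j,g_j\},\quad\beta_j=\max\{f_j,g_j\}.
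\end{equation*}
The numbers $\theta_j=4^j(\beta_j-\alpha_j)$ satisfy $\theta_0=t-1$, $4^j(f_j-g_j)=2\theta_{j-1}-1$ and $\theta_j=|2\theta_{j-1}-1|$. Start from $\theta_N=\frac12$ and go backwards with $\theta_{j-1}=(1\pm\theta_j)/2$. This shows that every sign pattern of the differences $f_j-g_j$ occurs for some $t\in[1,2]$, with all $|f_j-g_j|\ge8^{-N}$.

Compute the mean $\bar f$ of the $2N$ numbers $f_j,g_j$. The same mean with $g_j$ replaced by $f_j$, or $f_j$ by $g_j$, equals $\bar f\pm(f_j-g_j)/(2N)$. Use these two numbers for the $j$th variable and its negation, and evaluate the formula by maxima and minima. If the formula is satisfiable, the result exceeds $\bar f$ by at least $8^{-N}/(2N)$ for some $t$. If not, it never exceeds $\bar f$. An approximation to within a third of this gap separates the two cases.
\end{IEEEproof}

\begin{remark}
For $n=2$, Proposition~\ref{prop:plane} puts both problems in NC, so three states is the exact threshold. Theorems~\ref{thm:exp} and~\ref{thm:comp} use exponentially close normals and exponentially small differences of offsets. They do not rule out cheap approximations of $q^*$.
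\end{remark}

\section{The size of a one-step program}
\label{sec:size}

We now let $\mbb{W}$ be arbitrary and ask whether~\eqref{eq:LP} can be made smaller. The \emph{height} of a convex set is the largest number of strict inclusions in a chain of its non-empty faces. It is $0$ for a point, $1$ for a half-line, at most $2$ for a second-order cone, and $k$ for the cone of $k\times k$ positive semidefinite matrices~\cite{Sau19}.

\begin{defin}[One-step program]\label{def:prog}
A \emph{one-step program} for $(A,P)$ is a problem
\begin{equation*}
\max_z\{f(z,d):\ G_l(z,d)\in\mc{K}_l,\ l=1,\dots,L\},
\end{equation*}
with $f$ and $G_l$ affine and $\mc{K}_l$ finite-dimensional convex sets, whose maximum is attained and equals $\|q^*\|_1$ for the vector $d$ of every disturbance polytope $\mbb{W}$. Its \emph{size} is the sum of the squared heights of the sets $\mc{K}_l$.
\end{defin}

Variables, equations and off-line work on $(A,P)$ are therefore free, as is the evaluation of $d$. The size of an LP is its number of inequalities, and~\eqref{eq:LP} has size $r^2$.

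We first treat a simpler condition, namely that $N$ points lie in a polygon with $M$ prescribed normals. Let $\Theta$ be the set of all $\theta=(\alpha,x^1,\dots,x^N)$ with $\alpha\in\mbb{R}^M$, $\alpha\ge0$, $\sum_j\alpha_j\le1$ and $x^i\in[-1,0]\times[0,1]$. For $k=1,\dots,M$, put $p_k=(1,k/M)$ and $s_k(\alpha)=\sum_j\alpha_j(k-j+1)_+/M$, and let
\begin{equation*}
\mc{C}\triangleq\{\theta\in\Theta:\ p_kx^i\le s_k(\alpha)\text{ for all }i,k\}.
\end{equation*}

\begin{lem}\label{lem:lift}
If $\mc{C}$ is the projection of $Z=\{(z,\theta):G_l(z,\theta)\in\mc{K}_l\ \forall l\}$, with $G_l$ affine and $\mc{K}_l$ convex of height $D_l$, then $\sum_lD_l^2\ge NM/4$.
\end{lem}

\begin{IEEEproof}
Let $Z_{ik}$ be the face of $Z$ on which the inequality $(i,k)$ is tight, and choose $\psi_{ik}$ in its relative interior. Let $F^l_{ik}$ be the face of $\mc{K}_l$ that has $G_l(\psi_{ik})$ in its relative interior. For $\psi\in Z$,
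\begin{equation}
\psi\in Z_{ik}\iff G_l(\psi)\in F^l_{ik}\text{ for every }l,
\label{eq:faces}
\end{equation}
because both sides say that the segment from $\psi$ to $\psi_{ik}$ extends beyond $\psi_{ik}$ within $Z$. All the inequalities $(i,k)$ are tight at $\theta=0$. So, for each $l$, every intersection of the sets $F^l_{ik}$ is a non-empty face. An intersection of no sets means $\mc{K}_l$.

For $I\subseteq\{1,\dots,N\}$ and $1\le j\le M$, define a point of $\mc{C}$ by taking $\alpha$ to be the $j$th unit vector, $x^i=0$ for $i\in I$, and $x^i=((1-j)/M,1)^\top$ otherwise. The inequality $(i,k)$ is tight there if $i\in I$ and $k<j$, and also if $i\notin I$ and $k=j$. It is strict if $i\in I$ and $k=j$. Apply~\eqref{eq:faces} to a lift of this point. For each $i\in I$, there is an $l$ for which both of the following hold:
\begin{equation*}
B^l_{ij}:\ i\in I\text{ and}\bigcap_{i'\in I,\,k<j}F^l_{i'k}\not\subseteq F^l_{ij};
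\qquad
C^l_{ij}:\ i\in I\text{ and }\bigcap_{i'\notin I}F^l_{i'j}\not\subseteq F^l_{ij}.
\end{equation*}

Let $I$ be uniformly random. Given $i\in I$, the first event is decreasing in $I$ and the second is increasing. Harris's inequality~\cite{Har60} states that such events are non-positively correlated. Therefore
\begin{equation}
\frac{NM}2\le\sum_{l,i,j}\Pr(B^l_{ij}\cap C^l_{ij})\le2\sum_{l,i,j}\Pr(B^l_{ij})\Pr(C^l_{ij}).
\label{eq:harris}
\end{equation}

Fix $l$. Let $\pi_j$ be the probability that the face $\bigcap_{i'\in I,\,k\le j}F^l_{i'k}$ is strictly smaller than the corresponding face for $j-1$. Then $\Pr(B^l_{ij})\le\pi_j$ and $\sum_j\pi_j\le D_l$.

Next, move $i$ from $I$ to its complement $J$. This shows that $\sum_i\Pr(C^l_{ij})$ is the expected number of $i\in J$ with $\bigcap_{i'\in J\setminus\{i\}}F^l_{i'j}\not\subseteq F^l_{ij}$. Intersecting $\mc{K}_l$ with the faces $F^l_{ij}$ of these indices, one at a time, gives a strictly decreasing chain. So there are at most $D_l$ of them. The right-hand side of~\eqref{eq:harris} is thus at most $2\sum_lD_l^2$.
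\end{IEEEproof}

The next lemma expresses membership of $\mc{C}$ through support values, by cutting a corner off a polytope. Let $\Delta$ be the cone generated by linearly independent rows $v_1,\dots,v_n$, and let $\Delta^\circ\triangleq\{y:v_jy\le0\ \forall j\}$.

\begin{lem}\label{lem:cut}
Let $n\ge4$ and let $U$ be a non-empty open subset of $\Delta$. There are rows $a_1,\dots,a_N\in U$, numbers $\beta_1,\dots,\beta_N$, a family $\Gamma$ of $3N+M$ rows in $U$, affine functions $g_\gamma(\theta)$ for $\gamma\in\Gamma$, and a constant $C$, with the following property. Let the polytope $\mc{X}$ coincide with $\bar x+\Delta^\circ$ within distance $2\epsilon C$ of $\bar x$. For $\theta\in\Theta$, put
\begin{equation*}
\mc{X}_\theta\triangleq\{x\in\mc{X}:\ \gamma(x-\bar x)\le\epsilon g_\gamma(\theta)\ \forall\gamma\in\Gamma\}.
\end{equation*}
Then $\mc{X}\setminus\mc{X}_\theta$ lies within distance $\epsilon C$ of $\bar x$, and
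\begin{itemize}
\item[(i)] $h(\mc{X}_\theta,v)=h(\mc{X},v)$ if $v\notin\Delta$ or $v\in\{v_1,\dots,v_n\}$;
\item[(ii)] $h(\mc{X}_\theta,\gamma)=\gamma\bar x+\epsilon g_\gamma(\theta)$ for $\gamma\in\Gamma$;
\item[(iii)] $h(\mc{X}_\theta,a_i)\le a_i\bar x+\epsilon\beta_i$, with equality for all $i$ if and only if $\theta\in\mc{C}$.
\end{itemize}
\end{lem}

\begin{IEEEproof}
Choose linearly independent rows $f_1,\dots,f_4$, with $f_1,f_3\in U$ and $f_2,f_4$ small. Put $a_i=f_1+(i/N)f_2$, and write $u=(f_3y,f_4y)^\top$ for $y\in\mbb{R}^n$. Let $b_1=(2,5)$, $b_2=(-1,-4)$ and $b_3=(-1,-1)$, which sum to zero. Consider the system
\begin{subequations}\label{eq:gad}
\begin{align}
p_ku&\le s_k(\alpha),&&k=1,\dots,M,\label{eq:gad1}\\
a_iy+\kappa b_j(u-x^i)&\le i^2,&&i=1,\dots,N,\ j=1,2,3.\label{eq:gad2}
\end{align}
\end{subequations}
Its normals form $\Gamma$. They and the $a_i$ lie in $U$ if $f_2$, $f_4$ and $\kappa\in(0,\frac17]$ are small enough. We shall use that $\kappa|b_j(x-x')|\le1$ for $x,x'\in[-1,0]\times[0,1]$.

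Summing~\eqref{eq:gad2} over $j$ gives $a_iy\le i^2$. Equality forces $u=x^i$, and so requires $p_kx^i\le s_k(\alpha)$ for all $k$. Conversely, under that condition, take $u=x^i$ and $(f_1y,f_2y)=(-i^2,2iN)$. Then $a_{i'}y=i'^2-(i'-i)^2$ for every $i'$, so~\eqref{eq:gad} holds with $a_iy=i^2$.

Moreover, for every $\theta\in\Theta$, each inequality of~\eqref{eq:gad} is tight at some solution. For the $k$th inequality of~\eqref{eq:gad1}, take $u=\sum_{j\le k}\alpha_j((1-j)/M,1)^\top$ and $f_1y=f_2y=0$. For~\eqref{eq:gad2}, take $(f_1y,f_2y)=(-i^2-\kappa,2iN)$, and let $u-x^i$ be $(-2,1)^\top$ or $(-1,0)^\top$. Then $p_ku\le0$ for all $k$, and the three numbers $b_j(u-x^i)$ are $(1,-2,1)$ or $(-2,1,1)$, respectively.

The solutions just exhibited can be chosen in a bounded set independent of $\theta$. Translate the system by a fixed vector $y^0$ so that this set lies in $\Delta^\circ$. Write the result as $\gamma y\le g_\gamma(\theta)$, and put $\beta_i=i^2+a_iy^0$. Each $\gamma$ is interior to $\Delta$, so for large $C$ every $y\in\Delta^\circ$ with $|y|\ge C$ is a solution. Take $C$ also larger than the norms of the exhibited solutions. As $\mc{X}\subseteq\bar x+\Delta^\circ$ by convexity, this proves the first claim, (ii) and (iii).

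Finally, a maximizer of $v\notin\Delta$ over $\mc{X}$ cannot lie within $\epsilon C$ of $\bar x$, where all normal cones are contained in $\Delta$. Each $v_j$ is maximized along an edge of $\bar x+\Delta^\circ$, and so also at a point beyond that distance. This proves (i).
\end{IEEEproof}

\begin{theorem}[Quadratic size]\label{thm:size}
Suppose Assumptions~\ref{as:A} and~\ref{as:gen} hold and $n\ge4$. For every sufficiently large $r$ there is an admissible $P$ with $r$ rows such that every one-step program for $(A,P)$ has size at least $r^2/65$.
\end{theorem}

\begin{IEEEproof}
Take $P^0$ and $\tau$ from Lemma~\ref{lem:base} with $K=1$. Choose $v_1,\dots,v_n$ with $\nu_0$ interior to $\Delta$, with $|v_j-\nu_0|\le\tau$, and with $|v_jA-\nu_{-1}|\le\tau$. By Lemma~\ref{lem:base}(i), if they are close enough to $\nu_0$, then $\Delta$ contains no row of $P^0$ or $P^0A$, no non-zero vector of $\Delta A$, and not $\nu_1$. Apply Lemma~\ref{lem:cut} with a neighbourhood $U$ of $\nu_0$ so small that the rows $a_iA^{-1}$ are outside $\Delta$ and within $\tau$ of $\nu_1$.

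Let $\tilde P$ consist of $P^0$, the rows $v_j$ and the rows $a_iA^{-1}$. Let $P$ consist of $\tilde P$ and $\Gamma$. It is admissible and has $r=r_0+n+4N+M$ rows.

Let $\bar w$ solve $v_j\bar w=1$ for all $j$, and let $\mbb{W}$ be the intersection of $\bar w+\Delta^\circ$ with a large box. For small $\epsilon$, Lemma~\ref{lem:cut} applied at $\bar w$ gives polytopes $\mbb{W}_\theta$ with the origin in their interior. By (i) and (ii), their vector $d(\theta)$ of support values along $P$ is affine in $\theta$.

Let $\tilde d$ be the vector of support values of $\mbb{W}$ along $\tilde P$, with $\epsilon\beta_i$ added in the row $a_iA^{-1}$. It is positive for small $\epsilon$. Let $\tilde q$ be the fixed point for $(\tilde P,\tilde d)$, and put $\mc{X}=\{x:\tilde Px\le\tilde q\}$. Take $\bar y\in\mc{X}$ from Lemma~\ref{lem:base}(ii). It maximizes every vector of $\Delta A$ over $\mc{X}$. With $\bar x=A\bar y+\bar w$, each row $b$ of $\tilde P$ satisfies
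\begin{equation*}
\tilde q_b-b\bar x\ge\tilde d_b-b\bar w.
\end{equation*}
Both sides vanish for $b=v_j$. The other rows lie outside $\Delta$, so for them the right-hand side stays above a positive constant as $\epsilon\to0$. Hence $\mc{X}$ coincides with $\bar x+\Delta^\circ$ in a ball about $\bar x$ of radius independent of $\epsilon$, and Lemma~\ref{lem:cut} applies to $\mc{X}$ for small $\epsilon$.

We have $\mc{X}_\theta=\mc{R}(q(\theta))$, where $q(\theta)$ extends $\tilde q$ by the entries $\gamma\bar x+\epsilon g_\gamma(\theta)$. This vector is affine in $\theta$. It is positive for small $\epsilon$, because $v_j\bar x\ge1$ for all $j$.

Now compare $c(q(\theta))+d(\theta)$ with $q(\theta)$. They agree in the rows of $P^0$ and the rows $v_j$, by (i). They agree in the rows $\gamma$, since $h(\mc{X}_\theta,\gamma A)=\gamma A\bar y$. In the row $a_iA^{-1}$, since $h(\mc{X},a_i)=a_i\bar x$, their difference is $h(\mc{X}_\theta,a_i)-a_i\bar x-\epsilon\beta_i$. By (iii) and Lemma~\ref{lem:fp}, the solution for $\mbb{W}_\theta$ therefore satisfies $q^*\le q(\theta)$, with equality if and only if $\theta\in\mc{C}$.

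Given a one-step program, substitute $d=d(\theta)$. Add the equation $f(z,d(\theta))=\sum_iq_i(\theta)$ and the $M+1+4N\le r$ inequalities that define $\Theta$. The resulting set projects onto $\mc{C}$. By Lemma~\ref{lem:lift}, the program has size at least $NM/4-r$. With $N=\lfloor(r-r_0-n)/8\rfloor$ and $M=r-r_0-n-4N$, this is $r^2/64-O(r)$.
\end{IEEEproof}

\begin{remark}
The proof applies unchanged if the optimal value is any fixed positively weighted sum of the offsets. It does not cover programs that return $q^*$ under an unrelated objective, and it bounds the size of a formulation rather than the running time of an algorithm.
\end{remark}

\section{Examples}
\label{sec:ex}

\subsection{Two states}

The first example of~\cite{Tro16} has
\begin{equation*}
A=\begin{bmatrix}0.78275&0.48575\\-0.4345&-0.0285\end{bmatrix},\qquad\|w\|_\infty\le0.1,
\end{equation*}
and, for $r=6$, the normals $\pm(0,1)$, $\pm(\sqrt3,1)/2$ and $\pm(\sqrt3,-1)/2$. Opposite normals have equal offsets. Proposition~\ref{prop:plane} then gives, to three decimals,
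\begin{equation*}
q^*=\begin{bmatrix}0&0.279&0.222\\0.140&0.532&0\\0&0.952&0.082\end{bmatrix}q^*+\begin{bmatrix}0.100\\0.137\\0.137\end{bmatrix}.
\end{equation*}
The solution $q^*\approx(0.333,0.392,0.555)^\top$ is the hexagon obtained there from the LP.

\subsection{Three or more states}

Let $A^{-1}=\operatorname{diag}(1,\dots,n)+\mathbf{1}\mathbf{1}^\top$, where $\mathbf{1}$ is the column of ones. Its entries are positive, which gives Assumption~\ref{as:gen}(i). Its eigenvalues $\lambda_j$ are the roots of $\sum_i(\lambda-i)^{-1}=1$. They are distinct and greater than one, so Assumption~\ref{as:A} holds. Its eigenvectors are orthogonal and have the non-zero entries $(\lambda_j-i)^{-1}$. The determinant of $\nu_{k_1},\dots,\nu_{k_n}$ is therefore a non-zero multiple of $\det(\lambda_j^{k_i})$. This generalized Vandermonde determinant does not vanish for distinct positive $\lambda_j$ and distinct $k_i$, which gives Assumption~\ref{as:gen}(ii).

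Table~\ref{tab:1} lists the levels for $T=1$ in Theorem~\ref{thm:exp}; they are the same for every $A$. The second difference of the values in the last row is $|2t-3|/128$. Each further three levels double the number of pieces.

\begin{table}[h]
\centering
\caption{The first fold. Here $U=1+7t/32$.}
\label{tab:1}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{cll}
\toprule
$k$ & $S_k$ & $u_k$ on $S_k$\\
\midrule
$0$ & $(1,-\frac14),\ (1,\frac14),\ (-1,-\frac3{16}),\ (-1,\frac5{16})$ & $1+(\frac t4,\frac t4,\frac{3t}{16},\frac{5t}{16})$\\
$1$ & $(0,-\frac7{32}),\ (0,\frac1{32}),\ (0,\frac9{32})$ & $U+(0,0,\frac t{16})$\\
$2$ & $(0,-\frac7{32}),\ (\frac3{128},\frac1{32}),\ (\frac3{64},\frac9{32})$ & $U+(0,\frac3{128},\frac t{16}+\frac3{64})$\\
$3$ & $(1,-\frac3{32}),\ (1,\frac5{32}),\ (-1,-\frac7{32}),\ (-1,\frac1{32})$ & $U+1+(0,\frac t{32},0,\frac3{64})$\\
$4$ & $(0,-\frac5{32}),\ (0,-\frac1{32}),\ (0,\frac3{32})$ & $U+1+\frac1{128}(0,\min\{2t,3\},2t+3)$\\
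\bottomrule
\end{tabular}
\end{table}

\section{Conclusions}
\label{sec:conc}

The exact computation of the $(P,r)$-mRPI set changes character between two and three states. With two, it is linear algebra. With three or more, for any stable system in general position, the normal vectors alone can force exponentially many pieces in one disturbance bound and, for rational systems, make the problem P-complete. With four or more, the LP of~\cite{Tro16} has optimal worst-case size among one-step programs, up to a constant factor. It remains open whether quadratic size is necessary with three states, and how much of this behaviour persists for evenly spread normals.

\end{document}
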